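# Global error bounds and an exponential lower bound for gap function methods under relaxed strong monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Wang derived global error bounds for strongly monotone set-valued variational inequalities from a regularized gap function, without a Lipschitz assumption. We show that these bounds hold for all closed convex constraint sets and all constant shifts of the mapping exactly when the mapping is relaxed strongly monotone. Our main result is that, on this larger class, evaluating the gap function does not lead efficiently to a solution. We consider unconstrained problems in $\mathbb R^n$, $n\ge6$, with normalized modulus and linear growth, and methods that see only the value of the gap function and the element of the image that attains it. For small $\varepsilon$, such methods need $(1/\varepsilon)^{\Theta(n)}$ evaluations to come within distance $\varepsilon$ of the solution set, even with randomization. For deterministic methods in fixed dimension, the exponent lies between $2n-6$ and $2n$. Under strong monotonicity, $O(\varepsilon^{-2})$ evaluations suffice in every dimension.

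*Keywords:* Set-valued variational inequality; Regularized gap function; Global error bound; Relaxed one-sided Lipschitz condition; Oracle complexity

## 1. Introduction

In what follows, $K\subset\mathbb R^n$ is nonempty, closed and convex, and $G:\mathbb R^n\to2^{\mathbb R^n}$ is upper semicontinuous with nonempty compact convex values. The associated variational inequality is the problem

$$\text{find } x^*\in K \text{ and } u^*\in G(x^*) \text{ with } \langle u^*,y-x^*\rangle\ge0\quad\forall y\in K. \tag{1.1}$$

Its solution set is denoted by $S$. For $K=\mathbb R^n$, the problem is the inclusion $0\in G(x^*)$.

Gap functions turn (1.1) into a minimization problem. Extending the single-valued constructions of [1,2], Fan and Wang [3] studied

$$f(x;\alpha)=\min_{u\in G(x)}\ \sup_{y\in K}\{\langle u,x-y\rangle-\alpha\|x-y\|^2\} \tag{1.2}$$

and

$$\phi_f(x;\alpha,\lambda)=\inf_{z\in K}\{f(z;\alpha)+\lambda\|x-z\|^2\}.$$

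Suppose that $G$ is strongly monotone with respect to a solution $x^*$, with modulus $\mu>\alpha>0$. They proved that $f(x;\alpha)\ge(\mu-\alpha)\|x-x^*\|^2$ on $K$, and that $\phi_f$ lies between two positive multiples of $\|x-x^*\|^2$. They emphasized that Lipschitz continuity is not needed. See [4] for related bounds.

Strong monotonicity makes a mapping single-valued almost everywhere. A weaker notion, which we call relaxed strong monotonicity, is Donchev's relaxed one-sided Lipschitz condition [5] for $-G$, with a negative constant. Under this condition, Beyn and Rieger [6] and Rieger and Weth [7] localized solutions of $0\in G(x)$. They also gave a linearly convergent method that uses only least-norm elements of the images, provided that $G$ has a Hausdorff Lipschitz constant below $2\mu$. The complexity of set-valued contractions is studied in [8]. We know of no earlier result that determines what the least-norm element can achieve without a Lipschitz bound.

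We first show that relaxed strong monotonicity is the exact limit of the error bounds in [3], when they are required for every $K$ and every constant shift of $G$ (Theorem 3.1).

We then take $K=\mathbb R^n$, modulus $1$, and $\|v\|\le1+2\|x\|$ for $v\in G(x)$. We count the evaluations of (1.2), with its minimizer $u$, needed to come within distance $\varepsilon$ of $S$. Under the hypothesis of [3], $\lceil9/\varepsilon^2\rceil$ evaluations suffice. Under relaxed strong monotonicity, for $n\ge6$ and $\varepsilon\le c$, the number lies between

$$(c/\varepsilon)^{(n-5)/4}\quad\text{and}\quad(11/\varepsilon)^{2n},$$

also for randomized methods, where $c>0$ is an absolute constant (Theorem 5.1). For deterministic methods and fixed $n\ge5$, the lower bound improves to order $\varepsilon^{-(2n-6)}$ (Theorem 5.2). These lower bounds do not cover methods that can inspect the whole set $G(x)$ or project arbitrary vectors onto it.

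The main step embeds an arbitrary Brouwer fixed point problem in a relaxed strongly monotone mapping with two more variables. The hardness of Brouwer's problem itself is due to Hirsch, Papadimitriou and Vavasis [9]; see also [10,11].

Section 2 contains definitions and two lemmas. Section 3 characterizes the error bounds. The embedding is constructed in Section 4, and the complexity bounds are proved in Section 5.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball, $P_C$ for the projection onto $C$, and $[\tau]_a^b=\min\{b,\max\{a,\tau\}\}$.

**Definition 2.1.** Let $\mu>0$. With modulus $\mu$, the mapping $G$ is

(i) *strongly monotone* if $\langle v-u,y-x\rangle\ge\mu\|y-x\|^2$ for all $x,y$, all $u\in G(x)$ and all $v\in G(y)$;

(ii) *strongly monotone with respect to* $x^*\in S$ if $\langle u,x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x\in K$ and $u\in G(x)$;

(iii) *relaxed strongly monotone* if, for all $x,y$ and all $u\in G(x)$, the inequality in (i) holds for some $v\in G(y)$.

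Put $\sigma_G(x,p)=\max_{v\in G(x)}\langle v,p\rangle$. Then (iii) is equivalent to

$$\sigma_G(x+\tau p,p)\ge\sigma_G(x,p)+\mu\tau\qquad(x\in\mathbb R^n,\ \|p\|=1,\ \tau>0). \tag{2.1}$$

For $K=\mathbb R^n$, the minimum in (1.2) is attained only at the least-norm element $G^0(x)$ of $G(x)$, and $f(x;\alpha)=\|G^0(x)\|^2/(4\alpha)$.

**Definition 2.2.** Let $\mathcal R_n$ be the class of relaxed strongly monotone mappings on $\mathbb R^n$ with modulus $1$ such that

$$\|v\|\le1+2\|x\|\qquad(x\in\mathbb R^n,\ v\in G(x)). \tag{2.2}$$

Take $K=\mathbb R^n$. An *evaluation* at $x$ returns $G^0(x)$, and hence $f(x;\alpha)$ for every $\alpha$. A method chooses its evaluation points adaptively, and all other computation is free.

Let $Q^{\rm det}(n,\varepsilon)$ be the least $q$ such that a deterministic method with at most $q$ evaluations returns $\hat x$ with $\operatorname{dist}(\hat x,S)\le\varepsilon$ for every $G\in\mathcal R_n$. Define $Q^{\rm ran}(n,\varepsilon)$ likewise for randomized methods that succeed with probability at least $2/3$ for every $G$.

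**Remark 2.1.** Suppose instead that $K=\mathbb R^n$ and that $G$ satisfies (2.2) and Definition 2.1(ii) with $\mu=1$. Then $\|x^*\|\le1$. Consider the classical iteration $x_1=0$, $x_{k+1}=P_{B(0,1)}(x_k-G^0(x_k)/k)$. It satisfies

$$\|x_{k+1}-x^*\|^2\le(1-2/k)\|x_k-x^*\|^2+9/k^2.$$

Since $\|x_2-x^*\|^2\le4$, induction gives $\|x_k-x^*\|^2\le9/k$. Thus $\lceil9/\varepsilon^2\rceil$ evaluations suffice.

The next lemma adapts the selection argument behind the solvability theorem of [6].

**Lemma 2.1.** *Let $C$ be compact and convex, let $x\in C$, and let $\varphi:C\to\mathbb R$ be continuous. Suppose that for every $y\in C$ some $v\in G(y)$ satisfies $\langle v,y-x\rangle\ge\varphi(y)$. Then (1.1) with constraint set $C$ has a solution $x^*$ with $\varphi(x^*)\le0$.*

**Proof.** The mapping $\tilde G(y)=\{v\in G(y):\langle v,y-x\rangle\ge\varphi(y)\}$ has nonempty convex values and a compact graph over $C$. Apply Kakutani's theorem to $(y,v)\mapsto\{P_C(y-v)\}\times\tilde G(y)$ on the product of $C$ and a large ball. A fixed point $(x^*,u^*)$ solves the variational inequality on $C$. Hence $\varphi(x^*)\le\langle u^*,x^*-x\rangle\le0$. □

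The following result is used only in Theorem 5.2.

**Lemma 2.2** ([10, Theorem 5.2]). *Fix $d\ge2$ and $M>0$. Suppose that a deterministic method finds $x$ with $\|F(x)-x\|_\infty\le\rho$ for every $F:[0,1]^d\to[0,1]^d$ such that $F-I$ is $M$-Lipschitz in the maximum norm. Then it needs $\Omega(\rho^{-(d-1)})$ evaluations of $F$ in the worst case as $\rho\downarrow0$.*

## 3. Global error bounds

In the next theorem, $S$, $f$ and $\phi_f$ refer to the shifted mapping $G-b$ and the set $K$.

**Theorem 3.1.** *For $\mu>0$, the following statements are equivalent.*

(i) *$G$ is relaxed strongly monotone with modulus $\mu$.*

(ii) *For every $b\in\mathbb R^n$ and every nonempty closed convex $K$, we have $S\ne\emptyset$ and*

$$f(x;\alpha)\ge(\mu-\alpha)\operatorname{dist}(x,S)^2\qquad(x\in K,\ 0<\alpha<\mu).$$

(iii) *For every such $b$ and $K$, we have $S\ne\emptyset$ and*

$$\frac{\lambda(\mu-\alpha)}{\lambda+\mu-\alpha}\operatorname{dist}(x,S)^2\le\phi_f(x;\alpha,\lambda)\le\lambda\operatorname{dist}(x,S)^2$$

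*for all $x\in\mathbb R^n$, $0<\alpha<\mu$ and $\lambda>0$.*

**Proof.** (i)⇒(ii). Shifts preserve (i), so let $b=0$. Fix $x\in K$ and $u\in G(x)$. Apply Lemma 2.1 with

$$C=K\cap B(x,1+\|u\|/\mu),\qquad\varphi(y)=\langle u,y-x\rangle+\mu\|y-x\|^2.$$

The resulting point satisfies

$$\langle u,x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad\text{and so}\qquad\|x-x^*\|\le\|u\|/\mu. \tag{3.1}$$

The ball constraint is therefore inactive, and $x^*\in S$. Taking $y=x^*$ shows that the supremum in (1.2) is at least $(\mu-\alpha)\operatorname{dist}(x,S)^2$. This holds for every $u\in G(x)$.

(ii)⇒(iii). The upper bound holds because $f$ vanishes on $S$. For $z\in K$, the Cauchy–Schwarz inequality and (ii) give

$$\operatorname{dist}(x,S)^2\le(\operatorname{dist}(z,S)+\|x-z\|)^2\le\Big(\frac1{\mu-\alpha}+\frac1\lambda\Big)\big(f(z;\alpha)+\lambda\|x-z\|^2\big).$$

Now take the infimum over $z$.

(iii)⇒(ii). Use $f\ge\phi_f$ on $K$ and let $\lambda\to\infty$.

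(ii)⇒(i). Fix $x$, a unit vector $p$, $t>0$ and $0<\mu_1<\mu_2<\mu$. The function $s(\tau)=\sigma_G(x+\tau p,p)$ is upper semicontinuous. Hence $s(\tau)-\mu_1\tau$ has a maximizer $\tau_0$ on $[0,t]$.

Suppose that $l=t-\tau_0>0$. Put

$$x_0=x+\tau_0p,\qquad K=[x_0,x_0+lp],\qquad b=(s(\tau_0)+\mu_2l)p.$$

On $[\tau_0,t]$ we have $s(\tau)\le s(\tau_0)+\mu_1l$. Thus $\langle v-b,p\rangle<0$ for all $v\in G(K)$, and $S=\{x_0+lp\}$. An element of $G(x_0)$ attaining $s(\tau_0)$ shows that $f(x_0;\alpha)\le\mu_2l^2$. For $\alpha<\mu-\mu_2$, this contradicts (ii).

Hence $\tau_0=t$, and $s(t)\ge s(0)+\mu_1t$. Letting $\mu_1\uparrow\mu$ gives (2.1). □

**Remark 3.1.** (i) For $K=\mathbb R^n$, (3.1) is the localization theorem of [6].

(ii) Let $G$ be relaxed strongly monotone and $K=\mathbb R^n$. Then every local minimizer of $f$ is a solution. Indeed, let $u=G^0(x)\ne0$ and $0<\theta<1$. Applying (3.1) to $G-(1-\theta)u$ gives a point $x'$ with $\|x'-x\|\le\theta\|u\|/\mu$ and $f(x';\alpha)\le(1-\theta)^2f(x;\alpha)$.

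(iii) The convex gap functions also studied in [3] have no counterpart on this class. On $\mathbb C=\mathbb R^2$, the mapping $G(z)=\{(1+i\tau)z-1:-1\le\tau\le1\}$ belongs to $\mathcal R_2$, and its zero set is a semicircle.

## 4. Gap functions and fixed point problems

Let $n=d+2$ and write $X=(x,s,t)\in\mathbb R^d\times\mathbb R\times\mathbb R$. The construction uses the following data:

- a number $\Lambda\ge1$ and a $\Lambda$-Lipschitz mapping $T:\mathbb R^d\to B(0,1)$;
- a closed interval $J\subset[-1/\Lambda,1/\Lambda]$ of positive length;
- a sign $\omega\in\{-1,1\}$.

Let $r$ be the continuous function that equals $-1$ to the left of $J$, equals $1$ to its right, and is affine on $J$. Put $\eta=1/(3\sqrt\Lambda)$ and

$$\chi(s)=[\,2-\Lambda|s|\,]_0^1,\qquad\psi(s)=26\,r(s)+4[\Lambda s]_{-2}^2,\qquad\kappa(X)=[\,4-\|(x,t)\|\,]_0^1.$$

With $D=\{(y,0,0):\|y\|\le2\}$, define

$$a_0(X)=\big(-\chi(s)T(x),\ \psi(s),\ 0\big),\qquad a_1(X)=\big(0,\ \psi(s)+r(s),\ -\omega\eta\kappa(X)\big),$$

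$$H(X)=X+\operatorname{conv}\big(\{a_0(X)\}\cup(a_1(X)+D)\big).$$

Each value of $H$ is the convex hull of a vertex and a disc. The arbitrary mapping $T$ enters only through the vertex. That vertex is exposed only in directions where the last two coordinates compensate for the lack of monotonicity of $T$. The sign $\omega$ enters only through the disc, and the steep function $r$ keeps it hidden from the gap function.

**Lemma 4.1.** *The mapping $H$ has the following properties.*

(i) *It is Hausdorff continuous and relaxed strongly monotone with modulus $2/3$, and $H(X)\subset B(X,36)$.*

(ii) *If $s\notin J$, then $H^0(X)$ is determined by $\Lambda$, $X$, $T(x)$ and the sign $r(s)$. In particular, it does not depend on $\omega$.*

(iii) *If $0\in H(X)$, then $\|x-T(x)\|\le9\sqrt\Lambda\,\omega t$.*

**Proof.** (i) Continuity is clear, and the inclusion follows from $|\psi|\le34$. Fix $X$ and a unit vector $p=(p_1,p_2,p_3)$. Define the Lipschitz functions

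$$A_0(\tau)=\langle a_0(X+\tau p),p\rangle,\qquad A_1(\tau)=\langle a_1(X+\tau p),p\rangle+2\|p_1\|.$$

Then

$$\sigma_H(X+\tau p,p)=\langle X,p\rangle+\tau+\max\{A_0(\tau),A_1(\tau)\}.$$

By (2.1), it suffices to show that $A_1'\ge-1/3$ almost everywhere, and that $A_0'\ge-1/3$ almost everywhere on $\{A_0>A_1\}$.

The first inequality holds because $\psi+r$ is nondecreasing, $\kappa$ is $1$-Lipschitz and $\eta\le1/3$.

If $A_0(\tau)>A_1(\tau)$, then

$$2\|p_1\|<\langle a_0-a_1,p\rangle\le\|p_1\|+|p_2|+\eta.$$

Hence $\|p_1\|\le|p_2|+\eta$, and

$$\|p_1\|^2+\|p_1\||p_2|\le\tfrac32\|p_1\|^2+\tfrac12p_2^2\le\tfrac72p_2^2+3\eta^2.$$

Where $|s+\tau p_2|\ge2/\Lambda$, the factor $\chi$ vanishes, so $A_0'\ge0$ almost everywhere. Elsewhere $\psi$ has slope at least $4\Lambda$. Since $\chi$ and $T$ are $\Lambda$-Lipschitz and bounded by $1$, we obtain there, almost everywhere,

$$A_0'\ge\Lambda\big(4p_2^2-\|p_1\|^2-\|p_1\||p_2|\big)\ge-3\Lambda\eta^2=-\tfrac13.$$

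(ii) For $s\notin J$ we have $r(s)s\ge-1$, and therefore

$$r(s)\big(s+\psi(s)\big)\ge-1+26-8=17. \tag{4.1}$$

If $\|(x,t)\|\ge4$, then $\kappa(X)=0$ and the stated data determine the whole set $H(X)$.

Otherwise, put $u=X+a_0(X)$. For $\|y\|\le2$,

$$\begin{aligned}\langle u,a_1+(y,0,0)-a_0\rangle&=\langle x-\chi T(x),y+\chi T(x)\rangle+r(s)(s+\psi(s))-\omega\eta\kappa t\\&\ge-15+17-\tfrac43>0.\end{aligned}$$

Thus $\langle u,v-u\rangle\ge0$ for all $v\in H(X)$. This gives $H^0(X)=u$, which depends only on the stated data.

(iii) There are $\theta\in[0,1]$ and $\|y\|\le2$ with

$$0=X+(1-\theta)a_0(X)+\theta\big(a_1(X)+(y,0,0)\big).$$

The second component reads $s+\psi(s)+\theta r(s)=0$. By (4.1), this forces $s\in J$, so $\chi(s)=1$.

The first component now gives $x=(1-\theta)T(x)-\theta y$. Hence $\|x\|\le2$ and $\|x-T(x)\|\le3\theta$.

The third component gives $t=\theta\omega\eta\kappa(X)$, so $|t|\le1/3$. Consequently $\kappa(X)=1$ and $\theta=\omega t/\eta$, which proves the claim. □

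By (i), the mapping $X\mapsto H(72X)/36$ belongs to $\mathcal R_{d+2}$. After rescaling, a method of accuracy $\varepsilon$ on this class therefore approximates a zero of $H$ within $72\varepsilon$.

**Proposition 4.1.** *Let $\ell\ge1$ and $\rho=2\cdot10^6\,\ell\varepsilon^2\le1/2$. Consider all mappings $F:\mathbb R^d\to B(0,1/2)$ for which $F-I$ is $\ell$-Lipschitz. For every such $F$, a point within $72\varepsilon$ of the set*

$$\{x:\|F(x)-x\|<\rho\}$$

*can be found*

(i) *deterministically, with $Q^{\rm det}(d+2,\varepsilon)$ evaluations of $F$;*

(ii) *with probability at least $1/4$, with $Q^{\rm ran}(d+2,\varepsilon)$ evaluations of $F$.*

**Proof.** Define

$$\Gamma(w)=\begin{cases}w/(2\rho),&\|w\|\le\rho,\\ w/(2\|w\|),&\rho\le\|w\|\le1/2,\\ w,&\|w\|\ge1/2.\end{cases}$$

This mapping is $1/(2\rho)$-Lipschitz and satisfies $\|\Gamma(w)-w\|\le1/2$. Put $T(x)=x+\Gamma(F(x)-x)$. Then $\|T\|\le1$, and $T$ is Lipschitz with constant $1+\ell/(2\rho)\le\Lambda:=\ell/\rho$. Moreover, $\|T(x)-x\|<1/2$ implies $\|F(x)-x\|<\rho$.

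Suppose that, for some $J$, a point $\hat X=(\hat x,\hat s,\hat t)$ is within $72\varepsilon$ of the zero set of $H$ for both signs $\omega$. Choose the sign with $\omega\hat t\le0$, and let $X=(x,s,t)$ be a nearest zero. Then $\omega t\le72\varepsilon$, and Lemma 4.1(iii) gives

$$\|x-T(x)\|\le648\,\varepsilon\sqrt\Lambda=\frac{648}{\sqrt{2\cdot10^6}}<\frac12.$$

Thus $\hat x$ is a point of the required kind.

To find such an $\hat X$, we simulate an optimal method on $H$, and let $q$ be its number of evaluations. By Lemma 4.1(ii), each query with $s\notin J$ can be answered from one value of $F$ and the sign $r(s)$.

(i) Maintain an open interval, initially $(-1/\Lambda,1/\Lambda)$. If a queried $s$ lies in it, retain only the part to the left of $s$. Use the sign $1$ when $s$ lies to the right of the current interval, and $-1$ otherwise. At the end, choose $J$ inside the remaining interval. The simulation is then the true run for both signs $\omega$, so its output is a suitable $\hat X$.

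(ii) Choose $J$ uniformly from $24\cdot2^q$ disjoint admissible intervals. Use the sign $1$ if $s>\max J$, and $-1$ otherwise.

Fix $F$ and the random choices of the method. Each query is determined by the preceding signs, so fewer than $2^q$ distinct queries occur over all choices of $J$. With probability at least $23/24$, none of them has $s\in J$. In that event the simulation agrees with the true runs for both signs $\omega$. Each true run fails with probability at most $1/3$. The output is therefore suitable with probability at least $23/24-2/3>1/4$. □

**Remark 4.1.** The construction also shows that $\phi_f$ cannot be recovered from evaluations of $f$. Take $d=1$, $T=0$, $\Lambda=1$ and $J\subset[-\zeta,\zeta]$ with $\zeta$ small. For $\omega=1$, the mapping $H$ has a zero $(0,s,1/3)$, where $s\in J$ solves $s+\psi(s)+r(s)=0$. For $\omega=-1$, all its zeros have $t\le0$.

The distance from $(0,0,1/3)$ to the zero set is thus at most $\zeta$ in one case and at least $1/3$ in the other. The simulation above shows that no prescribed number of evaluations distinguishes the two cases. By Theorem 3.1(iii), for $0<\alpha<1$ no such number approximates $\phi_f$ on $\mathcal R_3$ to a sufficiently small absolute accuracy.

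## 5. Complexity bounds

We need a randomized fixed point bound whose constants are uniform in both dimension and accuracy. Its proof combines the hidden path of [9,11], a fan of triangles as in [12], and successively revealed directions as in [13].

**Lemma 5.1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $m\ge2$, $d\ge2m$ and $q\ge0$ be integers, and let $0<\delta\le1$. There is a random mapping $F:\mathbb R^d\to B(0,1/2)$, with $F-I$ always $(C_1/\delta)$-Lipschitz, such that any method with $q$ evaluations of $F$ finds a point within $\delta/200$ of*

$$\{x:\|F(x)-x\|\le\delta/200\}$$

*with probability at most $2(2q+3)^2\delta^{m-1}$.*

**Proof.** We construct $F$ with $\|F\|\le1$ and with $\delta/100$ in place of $\delta/200$. The mapping $x\mapsto F(2x)/2$ then proves the lemma.

*Step 1: a mapping of a fan.* Let $N=2q+3$. Let $\gamma:[1,N]\to\mathbb R^N$ be the piecewise affine path with $\gamma(k)=e_k$, the $k$th basis vector. Put

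$$Y=\{\nu\gamma(\tau):\nu\ge0,\ 1\le\tau\le N\}.$$

This set consists of the nonnegative vectors supported on at most two consecutive indices. Define $R:\mathbb R_+^N\to Y$ by

$$R(y)_k=\Big(y_k-\max_{|i-j|\ge2}\min\{y_i,y_j\}\Big)_+.$$

Then $R$ is the identity on $Y$, $0\le R(y)\le y$, and $\|R(y)-R(y')\|_1\le8\|y-y'\|_\infty$.

For $y=\nu\gamma(\tau)\in Y$, put $\theta_j=[4\nu-j]_0^1$ for $j=1,2$, and

$$U(y)=R\Big((1-\theta_1)e_1+\theta_1\gamma\big([\tau-3+5\theta_2]_1^N\big)\Big).$$

We have $\|U(y)\|_1\le1$. If $y$ is supported on indices at most $j$, then $U(y)$ is supported on indices at most $j+2$.

The mapping $U$ is Lipschitz in $\|\cdot\|_1$ with an absolute constant. Since it is bounded, it suffices to check this for $\|y-y'\|_1\le1/8$. If $\nu,\nu'\le1/4$, both images equal $e_1$. Otherwise $\nu,\nu'\ge1/8$, and the supports of $y$ and $y'$ share an index $k$. With $y_0=y_{N+1}=0$, we have $\tau=k+(y_{k+1}-y_{k-1})/\nu$, and likewise for $y'$. Hence $|\tau-\tau'|\le16\|y-y'\|_1$. Together with $|\nu-\nu'|\le\|y-y'\|_1$, this gives the assertion.

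We claim that

$$\|U(y)-y\|_1<\tfrac14\quad\Longrightarrow\quad y_k>\tfrac38\ \text{ for some }k\ge N-2. \tag{5.1}$$

First let $\nu\le3/4$. If $\nu\le1/4$, or $\nu\ge1/2$, or $\tau\le4$, then $\|U(y)\|_1=1$, so $\|U(y)-y\|_1\ge1/4$. In the remaining case, $1/4<\nu<1/2$ and $\tau>4$. Then $U(y)$ is supported on indices below $\tau-2$, and $y$ on indices above $\tau-1$. Hence $\|U(y)-y\|_1\ge\nu>1/4$.

Next, if $\nu>3/4$ and $\tau\le N-2$, then $U(y)=\gamma(\tau+2)$ and $y$ have disjoint supports, so $\|U(y)-y\|_1\ge1$. Only the case $\nu>3/4$, $\tau>N-2$ remains, and (5.1) follows.

*Step 2: a random embedding.* Choose orthogonal $m$-dimensional subspaces $W_0,W_1\subset\mathbb R^d$. Let $c_1,\dots,c_N$ be independent, with $c_k$ uniform on the unit sphere of $W_{k\bmod2}$. Write $x^k$ for the projection of $x$ onto that subspace, and put

$$\xi_k(x)=\Big(\|x^k\|-\delta^{-1}\big\|x^k-\|x^k\|c_k\big\|\Big)_+.$$

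Define

$$E=R\circ\xi,\qquad Ly=\sum_ky_kc_k,\qquad F=L\circ U\circ E.$$

Each $\xi_k$ is $(3/\delta)$-Lipschitz, so $E$ is $(24/\delta)$-Lipschitz into $\ell_1$. Thus $\|F\|\le1$, and $F-I$ is $(C_1/\delta)$-Lipschitz for an absolute $C_1$.

A cap of chordal radius $\delta$ on the unit sphere of $\mathbb R^m$ has normalized measure at most $\delta^{m-1}$. Indeed, its convex hull lies in a ball of radius $\delta$, and surface area is monotone on convex bodies. Consequently, for each fixed $x$,

$$\Pr\{\xi_k(x)>0\}\le\delta^{m-1}. \tag{5.2}$$

Also, except with probability $N^2\delta^{m-1}$, the vectors $c_k$ are pairwise more than $\delta$ apart.

Assume that they are so separated. Then $\xi(Ly)=y$ for $y\in Y$, and hence $E(F(x))=U(E(x))$. If $\|F(x)-x\|\le\delta/100$, it follows that

$$\|U(E(x))-E(x)\|_1\le24/100<1/4.$$

By (5.1), $\xi_k(x)>3/8$ for some $k\ge2q+1$. Every $\hat x$ within $\delta/100$ of $x$ then satisfies $\xi_k(\hat x)>0$.

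*Step 3: the queries.* Fix the random choices of the method. Denote its queries by $x_1,\dots,x_q$ and its output by $x_{q+1}$. Consider the modified run in which the $i$th answer is computed with $\xi_k$ replaced by zero for all $k>2i-2$.

By the support property of $U$ and induction, $x_i$ in this run depends only on $c_1,\dots,c_{2i-2}$. By (5.2), except with probability $N^2\delta^{m-1}$,

$$\xi_k(x_i)=0\qquad(1\le i\le q+1,\ k>2i-2).$$

In that event the modified run is the true run, and its output satisfies $\xi_k(x_{q+1})=0$ for all $k\ge2q+1$. If the $c_k$ are also separated, Step 2 shows that the method fails. □

**Lemma 5.2.** *For $n\ge1$ and $0<\varepsilon<1$, we have $Q^{\rm det}(n,\varepsilon)\le(11/\varepsilon)^{2n}$.*

**Proof.** Put $\delta=\varepsilon^2/28$. Choose a $\delta$-net $\{y_i\}\subset B(0,2)$ of this ball with at most $(1+4/\delta)^n\le(11/\varepsilon)^{2n}$ points. Evaluate $u_i=G^0(y_i)$ at each of them. By (2.2), $\|u_i\|\le5$. Relaxed strong monotonicity between $y_i$ and $0$ gives

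$$\langle u_i,y_i\rangle\ge\|y_i\|^2-\|y_i\|.$$

On $B(0,2)$, let $\theta_i(x)$ be weights proportional to $(2\delta-\|x-y_i\|)_+$ and summing to $1$. For $\|x\|=2$,

$$\Big\langle\sum_i\theta_i(x)u_i,\,x\Big\rangle\ge(2-2\delta)(1-2\delta)-10\delta>0.$$

By Brouwer's theorem, $\sum_i\theta_i(\hat x)u_i=0$ for some $\hat x\in B(0,2)$. The method returns such a point, which requires no further evaluation.

Let $y\in B(\hat x,1)$. For each $i$ with $\theta_i(\hat x)>0$, choose $v_i\in G(y)$ with $\langle v_i-u_i,y-y_i\rangle\ge\|y-y_i\|^2$. Since $\|v_i-u_i\|\le12$ and $\|y_i-\hat x\|\le2\delta$,

$$\langle v_i-u_i,y-\hat x\rangle\ge\|y-y_i\|^2-24\delta\ge\|y-\hat x\|^2-28\delta.$$

Averaging with the weights $\theta_i(\hat x)$ gives $v\in G(y)$ with $\langle v,y-\hat x\rangle\ge\|y-\hat x\|^2-\varepsilon^2$. By Lemma 2.1, the variational inequality on $B(\hat x,1)$ has a solution $x^*$ with $\|x^*-\hat x\|\le\varepsilon$. This solution is interior, so $0\in G(x^*)$. □

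**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all $n\ge6$ and $0<\varepsilon\le c$,*

$$(c/\varepsilon)^{(n-5)/4}\le Q^{\rm ran}(n,\varepsilon)\le Q^{\rm det}(n,\varepsilon)\le(11/\varepsilon)^{2n}.$$

*In particular, for $\varepsilon\le c/2$, the logarithms of both complexities are $\Theta(n\log(1/\varepsilon))$, with absolute constants.*

**Proof.** The upper bound is Lemma 5.2. For the lower bound, put

$$d=n-2,\qquad m=\lfloor d/2\rfloor,\qquad q=Q^{\rm ran}(n,\varepsilon),\qquad\delta=C_2\varepsilon,\qquad\ell=C_1/\delta.$$

Choose the absolute constant $C_2$ so large that

$$72\varepsilon\le\delta/200,\qquad\rho=2\cdot10^6\,\ell\varepsilon^2=2\cdot10^6\,C_1\delta/C_2^2\le\delta/200.$$

Let $c=10^{-3}/C_2$, so that $\delta\le10^{-3}$. Proposition 4.1(ii) and Lemma 5.1 give

$$\tfrac14\le2(2q+3)^2\delta^{m-1}.$$

Put $k=(m-1)/2$. Then $k\ge1/2$ and $k\ge(n-5)/4$. Since $\delta^{-k}>30$,

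$$q\ge\frac{\delta^{-k}}6-\frac32\ge\frac{\delta^{-k}}{10}\ge(100\delta)^{-k}\ge(c/\varepsilon)^{(n-5)/4}.\qquad\square$$

The last theorem shows that the coefficient $2$ in the upper exponent is optimal for deterministic methods. For fixed $n\ge7$ and small $\varepsilon$, they need more evaluations than there are points in an $\varepsilon$-grid of the unit ball.

**Theorem 5.2.** *For every fixed $n\ge5$ there is $c_n>0$ such that, for all sufficiently small $\varepsilon$,*

$$c_n\,\varepsilon^{-(2n-6)}\le Q^{\rm det}(n,\varepsilon)\le(11/\varepsilon)^{2n}.$$

**Proof.** Only the lower bound remains. Let $d=n-2$ and take a mapping from Lemma 2.2 with $M=1$. By a similarity depending only on $d$, regard it as a self-mapping $F_0$ of a cube $Z\subset B(0,1/2)$. Put $F=F_0\circ P_Z$. Then $F-I$ has a Euclidean Lipschitz constant $\ell\ge1$ depending only on $d$.

With $Q^{\rm det}(n,\varepsilon)$ evaluations, Proposition 4.1(i) finds $\hat x$ within $72\varepsilon$ of the set where $\|F(x)-x\|<\rho=2\cdot10^6\,\ell\varepsilon^2$. Search a $(\rho/\ell)$-net of $B(\hat x,72\varepsilon)$. With $O(\varepsilon^{-d})$ further evaluations, this produces $x$ with $\|F(x)-x\|\le2\rho$. For $z=P_Z(x)$,

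$$\|F_0(z)-z\|=\|P_Z(F(x))-P_Z(x)\|\le2\rho.$$

Lemma 2.2 therefore yields

$$Q^{\rm det}(n,\varepsilon)+O(\varepsilon^{-d})=\Omega(\varepsilon^{-2(d-1)}).$$

Since $d\ge3$, we have $2(d-1)>d$. As $2(d-1)=2n-6$, the claim follows. □
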